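\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{design}{Design Condition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\Nt}{\widetilde{\mathcal{N}}}
\allowdisplaybreaks

\title{A short convergence proof for a privacy-preserving optimality scheme in linearized power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kasis, Khan, Polycarpou and Timotheou conceal the generation and demand data used by a distributed frequency controller by varying its time constants and adding a perturbation bounded by a multiple of the local frequency deviation. Their main theorem states that the closed loop still converges globally to its equilibria. It concerns a linearized lossless network with first-order generators, static controllable loads and connected power and communication graphs. It assumes a local matrix inequality that limits the perturbation and the growth of the time constants. We give a short, self-contained proof under these hypotheses. The closed loop is written as one damped oscillator with variable mass, and its energy, with one cross term added, satisfies a scalar linear differential inequality. No invariance principle, Barbalat lemma or compactness argument is used. The proof covers singular matrix inequalities and unbounded time constants. It also shows that each solution converges to a single equilibrium, at least at a polynomial rate, and exponentially when the time constants are bounded.
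\end{abstract}

\section*{Nomenclature}
\noindent
\begin{tabular}{@{}lp{0.72\columnwidth}@{}}
$\mathcal{N},\ \mathcal{N}_j$ & buses; active units at bus $j$\\
$\Nt,\ \mathcal{N}^G$ & all active units; generators\\
$A,\ H$ & incidence matrices of the power and communication graphs\\
$\eta,\ \omega$ & angle differences; frequency deviations\\
$w_k$ & frequency deviation at the bus of unit $k$\\
$x,\ \widetilde{s}$ & generator states; net demands of the units\\
$p^c,\ \psi$ & power commands; communication line states\\
$\xi,\ n^f$ & added time constants; perturbations
\end{tabular}

\section{Introduction}

\textbf{Motivation and literature survey:}
Distributed primal-dual controllers restore the nominal frequency of a power network and share the effort among its units at least cost \cite{Li}, \cite{Mallada}, \cite{KMDL}. They rely on real-time generation and demand data, which users may not wish to reveal. For this reason, Kasis, Khan, Polycarpou and Timotheou \cite{KKPT} introduced the \textit{Privacy-Preserving scheme}, in which each unit varies the time constant of its controller and perturbs its input. Their main theorem \cite[Thm.~2]{KKPT} states that, for a linearized network and under a local design condition, all solutions converge to the set of equilibria, where the frequency is nominal.

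Convergence of frequency controllers is customarily deduced from a non-increasing energy and LaSalle's invariance principle, as reviewed in \cite{WDM}. Strict Lyapunov functions offer an alternative. They give local exponential convergence for distributed averaging integral control in \cite{WDM}, and global exponential convergence for a load controller with smooth, strongly convex costs in \cite{CZL}. In addition, \cite{KTP} obtains local asymptotic convergence in primary control with time-varying inertia, under a one-sided bound on its growth rate that resembles the bound in \cite{KKPT}. These results concern other closed loops and do not contain \cite[Thm.~2]{KKPT}.

\textbf{Contribution:}
This paper proves \cite[Thm.~2]{KKPT}, with no additional hypothesis, in three short steps.
\begin{enumerate}[(i)]
\item The network, generators and controllers are written as one oscillator $G(t)\ddot\theta+K\theta=f$.
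\item The swing equation is given a weight slightly above one. The design condition then makes the oscillator strictly damped.
\item A small multiple of $\dot\theta^TK\theta$ is added to the energy. The sum obeys a scalar linear differential inequality, which we integrate.
\end{enumerate}
The same argument yields the limit point, a convergence rate, and the other stability theorem of \cite{KKPT}. We do not revisit the privacy statements of \cite{KKPT}.

The ingredients are classical. The unweighted energy is of the type commonly used for primal-dual control \cite{KMDL}, and the matrix inequality of \cite{KKPT} is what makes it non-increasing, so we claim no novelty for it. Adding a cross term is known in mechanics as Chetaev's trick \cite{BL}. It appears in the form used here in \cite{HJ}, and for power networks in \cite{WDM}, which is the closest work in method. Step (ii) follows the idea of Finsler's lemma \cite{Finsler} and is verified directly. Our contribution is to arrange these tools so that the time-varying signals need no separate treatment.

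The version of \cite{KKPT} available to us defers its proofs to a separate document, which we could not consult, and we know of no other proof of the theorem. We therefore cannot offer a line-by-line comparison with the original argument. Section~\ref{sec_discussion} compares our proof with the customary route and with \cite{WDM}.

\textbf{Paper structure:}
Section~\ref{sec_problem} recalls the model. Section~\ref{sec_scheme} describes the scheme and states and discusses the results. Section~\ref{sec_conclusion} concludes, and the Appendix contains the proofs.

\textbf{Notation:}
We write $\norm{\cdot}$ for the Euclidean norm, $\vect{0}$ and $\vect{1}$ for vectors of zeros and ones, and $\diag$ for a diagonal or block diagonal matrix. For symmetric matrices, $P\succeq Q$ means that $P-Q$ is positive semi-definite. The column of an incidence matrix that belongs to edge $(i,j)$ has $+1$ in row $i$, $-1$ in row $j$ and zeros elsewhere.

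\section{Problem Formulation}\label{sec_problem}

The model is that of \cite{KKPT}, written in matrix form with a single index for the units.

\subsection{Power network model}

The buses $\mathcal{N}$ and the transmission lines form a connected, arbitrarily oriented graph with incidence matrix $A$. Bus $j$ hosts a set $\mathcal{N}_j$ of active units, each of which is a generator or a controllable load. The set $\Nt$ of all units is finite and non-empty, and $\mathcal{N}^G$ is the set of generators. Let $S_{jk}=1$ if $k\in\mathcal{N}_j$ and $S_{jk}=0$ otherwise. The linearized lossless swing equations read
\begin{subequations}\label{eq_network}
\begin{align}
\dot\eta&=A^T\omega,\\
M\dot\omega&=-S\widetilde{s}-D\omega-AB\eta.
\end{align}
\end{subequations}
Here $\eta$, $\omega$ and $\widetilde{s}$ collect the angle differences, the frequency deviations and the net demands of the units. The diagonal matrices $M$, $D$ and $B$ hold the positive inertias, dampings and susceptances. We put $w=S^T\omega$, so that $w_k=\omega_j$ for $k\in\mathcal{N}_j$.

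\subsection{Generation and controllable demand dynamics}

Unit $k$ has a constant uncontrollable demand $p^L_k$ and responds to a power command $p^c_k$ according to
\begin{subequations}\label{eq_units}
\begin{align}
\tau_k\dot x_k&=-x_k+m_k(p^c_k-w_k), && k\in\mathcal{N}^G,\\
s_k&=-x_k-h_k(p^c_k-w_k), && k\in\Nt,\\
\widetilde{s}_k&=s_k+p^L_k, && k\in\Nt.
\end{align}
\end{subequations}
All units have $h_k>0$, and generators have $\tau_k,m_k>0$. Loads have no internal state, and for them we set $x_k=m_k=0$. Thus $-s_k$ is the mechanical power of a generator, and $s_k$ is the controllable demand of a load.

\subsection{Prosumption cost minimization problem}

Given cost coefficients $q_k>0$, an allocation is optimal if it solves
\begin{equation}\label{eq_cost}
\min_{s}\ \sum_{k\in\Nt}\tfrac12 q_ks_k^2
\quad\text{subject to}\quad \vect{1}^T(s+p^L)=0.
\end{equation}

\subsection{Problem Statement}

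\begin{problem}\label{problem}
Prove that \eqref{eq_network}, \eqref{eq_units} converges globally under the \textit{Privacy-Preserving scheme}, by an argument that:
\begin{enumerate}[(i)]
\item Covers all parameters, signals and connected graphs admitted in \cite[Thm.~2]{KKPT}.
\item Needs only linear algebra and the integration of a scalar differential inequality.
\end{enumerate}
\end{problem}

\section{Privacy-Preserving scheme}\label{sec_scheme}

\subsection{Privacy-Preserving scheme}

The units communicate over a connected graph on $\Nt$ with incidence matrix $H$. The scheme of \cite{KKPT} is
\begin{subequations}\label{eq_scheme}
\begin{align}
\widetilde\Gamma\dot\psi&=H^Tp^c,\\
\Gamma\dot p^c&=\widetilde{s}-H\psi+n,
\end{align}
\end{subequations}
where $\Gamma$ and $\widetilde\Gamma$ are constant, diagonal and positive definite. The signal $n$ is restricted as follows.

\begin{design}\label{design}
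For each $j\in\mathcal{N}$ and $k\in\mathcal{N}_j$, we have $n_k=-\xi_k\dot p^c_k+n^f_k$, where:
\begin{enumerate}[(i)]
\item $\xi_k\geq0$ is locally absolutely continuous and $\dot\xi_k\leq\hat\beta_k$ almost everywhere,
\item $n^f_k$ is measurable and $|n^f_k|\leq\beta_k|w_k|$,
\item the constants $\beta_k,\hat\beta_k$ are positive, and
\begin{equation*}
a_k=h_k-\frac{\hat\beta_k}{2},\quad
b_k=h_k+\frac{\beta_k}{2},\quad
c_k=h_k+\frac{D_j}{|\mathcal{N}_j|}
\end{equation*}
satisfy
\begin{equation}\label{eq_LMI}
\begin{bmatrix}c_k&-b_k\\-b_k&a_k\end{bmatrix}\succeq0.
\end{equation}
\end{enumerate}
\end{design}

Inequality \eqref{eq_LMI} is the one imposed in \cite{KKPT}. The bounds on $\dot\xi_k$ and $n^f_k$ are strict there, so every signal admitted in \cite{KKPT} is admitted here.\footnote{If $\xi_k$ is differentiable everywhere with $\dot\xi_k<\hat\beta_k$, then $\hat\beta_kt-\xi_k$ is monotone, so its derivative is locally integrable. A function that is differentiable at every point of a compact interval and has an integrable derivative is absolutely continuous there \cite[Thm.~7.21]{Rudin}.}

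A solution is a locally absolutely continuous function $\alpha=(\eta,\psi,\omega,x,p^c)$ of $t\geq0$, with $x=[x_k]_{k\in\mathcal{N}^G}$, that satisfies \eqref{eq_network}, \eqref{eq_units}, \eqref{eq_scheme} almost everywhere. An equilibrium is a constant solution. Our estimates also hold for solutions given only on a finite interval, and hence exclude finite escape times.

\subsection{Equilibrium Analysis}

Define
\begin{equation*}
\mu=\frac{\sum_{k\in\Nt}p^L_k}{\sum_{k\in\Nt}(m_k+h_k)}
\end{equation*}
and the steady-state values
\begin{equation}\label{eq_star}
\begin{aligned}
\omega^*&=\vect{0}, & p^{c,*}&=\mu\vect{1},\\
x^*_k&=m_k\mu, & s^*_k&=-(m_k+h_k)\mu.
\end{aligned}
\end{equation}
When the graphs have cycles, many pairs $(\eta^*,\psi^*)$ complete \eqref{eq_star} to an equilibrium. The next lemma selects the pair that a given solution will approach.

\begin{lemma}\label{lemma}
Let Design Condition~\ref{design} hold. For every solution $\alpha$ there are an equilibrium $\alpha^*$, which satisfies \eqref{eq_star} and is determined by $\alpha(0)$, and functions $\theta_1,\theta_2$ such that
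\begin{subequations}\label{eq_theta}
\begin{align}
\eta-\eta^*&=A^T\theta_1, & \dot\theta_1&=\omega,\\
\psi-\psi^*&=\widetilde\Gamma^{-1}H^T\theta_2, & \dot\theta_2&=p^c-p^{c,*}.
\end{align}
\end{subequations}
\end{lemma}

In these coordinates the controller is a second swing network. Its angles are $\theta_2$, its frequencies are $p^c-p^{c,*}$ and its inertia is $\Gamma+\diag(\xi)$.

\subsection{Optimality and Stability Analysis}

For completeness, we first recall the optimality of the steady state \cite[Props.~2 and 6]{KKPT}.

\begin{proposition}\label{proposition}
If $q_k(m_k+h_k)=1$ for all $k\in\Nt$, then the allocation $s^*$ in \eqref{eq_star} solves \eqref{eq_cost}.
\end{proposition}

The main result does not require this choice of gains. It contains \cite[Thm.~2]{KKPT} and adds a rate.

\begin{theorem}\label{theorem}
Let Design Condition~\ref{design} hold. Then every solution of \eqref{eq_network}, \eqref{eq_units}, \eqref{eq_scheme} converges to the equilibrium $\alpha^*$ of Lemma~\ref{lemma}, at which $\omega^*=\vect{0}$. More precisely, for all $t\geq0$,
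\begin{multline}\label{eq_rate}
\norm{\alpha(t)-\alpha^*}^2\leq C_0\bigl(1+\norm{\xi(0)}\bigr)\norm{\alpha(0)-\alpha^*}^2\\
\times\exp\Bigl(-\kappa\int_0^t\frac{dt'}{1+\norm{\xi(t')}}\Bigr),
\end{multline}
where $C_0,\kappa>0$ depend only on the graphs and the constant parameters.
\end{theorem}

Since $\xi$ grows at most linearly, \eqref{eq_rate} gives decay at least as fast as a negative power of $t$. The decay is exponential when $\xi$ is bounded. Applied to constant solutions, the theorem shows that every equilibrium satisfies \eqref{eq_star}.

\begin{Remark}
The \textit{Extended Primal-Dual scheme} of \cite{KKPT} is \eqref{eq_scheme} with $n=\vect{0}$. It satisfies Design Condition~\ref{design} with $\xi=n^f=\vect{0}$ and small $\beta_k,\hat\beta_k>0$, because the matrix in \eqref{eq_LMI} is positive definite at $\beta_k=\hat\beta_k=0$. Hence Theorem~\ref{theorem} also gives \cite[Lemma~1 and Thm.~1]{KKPT}, the latter with an exponential rate.
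\end{Remark}

\begin{Remark}
Exponential convergence can fail when $\xi$ is unbounded. Take one bus with one load, $p^L=0$, $n^f=0$ and $\xi(t)=\gamma t$, where $0<\gamma<\hat\beta$. Then $\alpha^*=\vect{0}$ and
\begin{equation*}
M\dot\omega=hp^c-(h+D)\omega,\quad
(\Gamma+\gamma t)\dot p^c=h(\omega-p^c).
\end{equation*}
Let $\omega(0),p^c(0)>0$. While both variables are positive, $M\dot\omega\geq-(h+D)\omega$ and $(\Gamma+\gamma t)\dot p^c\geq-hp^c$. So neither reaches zero, and $p^c(t)\geq p^c(0)(1+\gamma t/\Gamma)^{-h/\gamma}$.
\end{Remark}

\subsection{Discussion}\label{sec_discussion}

After computing the derivative of the energy, the customary route confines the solution to a compact set, invokes an invariance principle and identifies the largest invariant set on which the dissipation vanishes. For \eqref{eq_scheme} it needs further work on two counts.

First, the system is not autonomous, so LaSalle's theorem does not apply in its standard form. An argument based on Barbalat's lemma would have to control the term $\xi_k\dot p^c_k$, although $\xi_k$ may be unbounded and $\dot\xi_k$ has no lower bound. Our proof replaces this whole asymptotic analysis by one differentiation, that of $\dot\theta^TK\theta$. The cross term contains the velocity $\dot\theta$ rather than the momentum $G\dot\theta$, so $\dot\xi$ does not appear in its derivative.

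Second, the matrix in \eqref{eq_LMI} may be singular, and the strict bounds of \cite{KKPT} need not hold with a uniform margin. The dissipation guaranteed for the unweighted energy then vanishes at some states with $\omega\neq\vect{0}$. Our proof deals with this through the weight on the swing equation, without a case distinction.

The strict Lyapunov function of \cite{WDM}, built for a different controller and for nonlinear power flows, involves two cross terms, a change of controller coordinates and a $4\times4$ block matrix. Here one cross term serves the power and communication networks together, and positivity reduces to one scalar inequality per unit. The argument thus meets both requirements of Problem~\ref{problem}.

\section{Conclusion}\label{sec_conclusion}

We have given an elementary proof of the convergence theorem for the \textit{Privacy-Preserving scheme} of \cite{KKPT}, for the same linearized model and under its design condition. The closed loop is a strictly damped oscillator whose mass grows at most linearly, and convergence follows from the divergence of $\int_0^\infty dt/(1+t)$. The proof also identifies the limit of each solution and bounds how much the varying time constants can slow the convergence.

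\section*{Appendix}

We use the weighted Laplacians $K_1=ABA^T$ and $K_2=H\widetilde\Gamma^{-1}H^T$. They are symmetric and positive semi-definite. Since the graphs are connected, each has kernel spanned by $\vect{1}$, so its image consists of all vectors whose entries sum to zero.

\medskip
\emph{Proof of Lemma~\ref{lemma}:}
By the choice of $\mu$, the entries of $\widetilde{s}^*=s^*+p^L$ sum to zero. So do those of $S\widetilde{s}^*$ and of each column of $A$ and $H$. We can therefore solve
\begin{equation*}
K_1\theta_1(0)=AB\eta(0)+S\widetilde{s}^*,\quad
K_2\theta_2(0)=H\psi(0)-\widetilde{s}^*.
\end{equation*}
Starting from these initial values, define $\theta_1,\theta_2$ and then $\eta^*,\psi^*$ by \eqref{eq_theta}. The derivatives of $\eta^*$ and $\psi^*$ vanish, and evaluation at $t=0$ gives $AB\eta^*=-S\widetilde{s}^*$ and $H\psi^*=\widetilde{s}^*$. Together with \eqref{eq_star}, these are the equilibrium equations, because $n=\vect{0}$ when $\omega$ and $\dot p^c$ vanish. \hfill$\blacksquare$

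\medskip
\emph{Proof of Proposition~\ref{proposition}:}
The allocation $s^*$ is feasible and $q_ks^*_k=-\mu$ for all $k$. Hence the cost of any feasible $s$ exceeds that of $s^*$ by $\frac12\sum_kq_k(s_k-s^*_k)^2\geq0$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{theorem}:}
Fix a solution and take $\alpha^*,\theta_1,\theta_2$ from Lemma~\ref{lemma}. Derivatives are understood almost everywhere. All constants below depend only on the graphs and the constant parameters.

\emph{Step 1: Oscillator form.}
Put $y=p^c-p^{c,*}$, $\chi=x-x^*$ and $r=s^*-s$. Then $r_k=\chi_k+h_k(y_k-w_k)$, with $\chi_k=0$ for loads. Let $\rho=1+\epsilon$, where $\epsilon>0$ is chosen in Step~2. Subtracting the equilibrium equations gives
\begin{align*}
\rho M\dot\omega+\rho K_1\theta_1&=\rho(Sr-D\omega),\\
(\Gamma+\diag(\xi))\dot y+K_2\theta_2&=n^f-r,\\
(\tau_k/m_k)\dot\chi_k&=y_k-w_k-\chi_k/m_k,\quad k\in\mathcal{N}^G.
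\end{align*}
Stack the right-hand sides into $f$, and set $z=(\omega,y,\chi)$ and $\theta=(\theta_1,\theta_2,\int_0^t\chi\,dt')$. The system becomes
\begin{equation}\label{eq_osc}
\dot\theta=z,\qquad G\dot z+K\theta=f,
\end{equation}
where
\begin{align*}
G(t)&=\diag\bigl(\rho M,\ \Gamma+\diag(\xi(t)),\ \diag(\tau_k/m_k)\bigr),\\
K&=\diag(\rho K_1,K_2,0)\succeq0.
\end{align*}
Since $\xi_k\geq0$ and $|n^f_k|\leq\beta_k|w_k|$, there are constants $g_0,\ell>0$ with
\begin{equation}\label{eq_bounds}
G\succeq g_0I,\qquad\norm{f}\leq\ell\norm{z}.
\end{equation}

\emph{Step 2: Strict damping.}
By \eqref{eq_osc}, the energy $E=\frac12z^TGz+\frac12\theta^TK\theta$ satisfies $\dot E=z^Tf+\frac12z^T\dot Gz$, that is,
\begin{align*}
\dot E={}&-\rho\,\omega^TD\omega
+\sum_{k\in\mathcal{N}^G}\bigl[\epsilon w_k\chi_k-\chi_k^2/m_k\bigr]\\
&+\sum_{k\in\Nt}\bigl[h_k(\rho w_k-y_k)(y_k-w_k)+y_kn^f_k+\tfrac12\dot\xi_ky_k^2\bigr].
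\end{align*}
Share each term $-\rho D_j\omega_j^2$ equally among the units at bus $j$; a bus without units keeps its term. By the bounds on $n^f_k$ and $\dot\xi_k$, unit $k$ then contributes at most $-Q_k$, where, dropping the index $k$,
\begin{equation*}
Q=\rho c\,w^2-(2b+\epsilon h)|w||y|+ay^2-\epsilon|w||\chi|+\chi^2/m.
\end{equation*}
For a load, $m=0$ and the terms containing $\chi$ are absent, here and in the next display. By \eqref{eq_LMI} we have $ac\geq b^2>0$, so $a>0$. Completing squares,
\begin{align*}
Q={}&a\Bigl(|y|-\frac{2b+\epsilon h}{2a}|w|\Bigr)^2
+\frac1m\Bigl(|\chi|-\frac{\epsilon m}{2}|w|\Bigr)^2\\
&+\sigma(\epsilon)w^2,
\end{align*}
where
\begin{equation*}
\sigma(\epsilon)=(1+\epsilon)c-\frac{(2b+\epsilon h)^2}{4a}-\frac{\epsilon^2m}{4}.
\end{equation*}
Since $b>h>0$,
\begin{equation*}
\sigma'(0)=c-\frac{bh}{a}>c-\frac{b^2}{a}=\sigma(0)\geq0.
\end{equation*}
Fix $\epsilon>0$ so small that $\sigma(\epsilon)>0$ for every unit. Each $Q_k$ is then a positive definite quadratic form in $|w_k|$, $|y_k|$ and, for a generator, $|\chi_k|$. Summing, we obtain a constant $\nu>0$ with
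\begin{equation}\label{eq_damping}
\dot E\leq-\nu\norm{z}^2.
\end{equation}

\emph{Step 3: The cross term.}
Let $U=z^TK\theta$. By \eqref{eq_osc} and Young's inequality,
\begin{align*}
\dot U&=z^TKz+(K\theta)^TG^{-1}(f-K\theta)\\
&\leq z^TKz+\tfrac12f^TG^{-1}f-\tfrac12(K\theta)^TG^{-1}K\theta.
\end{align*}
Let $g(t)$ be the largest entry of the diagonal matrix $G(t)$. Fix $\lambda>0$ not exceeding any positive eigenvalue of $K$, so that $K^2\succeq\lambda K$. Then
\begin{equation*}
\tfrac12(K\theta)^TG^{-1}K\theta
\geq\frac{\lambda}{2g}\,\theta^TK\theta
\geq\frac{\lambda}{g}E-\frac{\lambda}{2}\norm{z}^2.
\end{equation*}
Also $|U|\leq\frac12z^TKz+\frac12\theta^TK\theta$, because $K\succeq0$. In view of \eqref{eq_bounds}, there is thus a constant $C>0$ with
\begin{equation}\label{eq_cross}
|U|\leq CE,\qquad\dot U\leq C\norm{z}^2-\lambda E/g.
\end{equation}
Put $V=E+\delta U$ with $\delta=\min(\frac12,\nu)/C$. By \eqref{eq_damping} and \eqref{eq_cross},
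\begin{equation*}
\tfrac12E\leq V\leq\tfrac32E,\qquad
\dot V\leq-\frac{\delta\lambda}{g}E\leq-\frac{2\delta\lambda}{3g}V.
\end{equation*}
Since $V$ is locally absolutely continuous, integration gives
\begin{equation}\label{eq_decay}
E(t)\leq3E(0)\exp\Bigl(-\frac{2\delta\lambda}{3}\int_0^t\frac{dt'}{g(t')}\Bigr).
\end{equation}

It remains to return to the original variables. By \eqref{eq_theta},
\begin{align*}
2E=z^TGz&+\rho(\eta-\eta^*)^TB(\eta-\eta^*)\\
&+(\psi-\psi^*)^T\widetilde\Gamma(\psi-\psi^*).
\end{align*}
Hence, up to positive constant factors, $E$ lies between $\norm{\alpha-\alpha^*}^2$ and $(1+\norm{\xi})\norm{\alpha-\alpha^*}^2$, and $g$ is at most $1+\norm{\xi}$. So \eqref{eq_decay} implies \eqref{eq_rate}. Finally, $0\leq\xi_k(t)\leq\xi_k(0)+\hat\beta_kt$. The integral in \eqref{eq_rate} therefore diverges as $t\to\infty$, and $\alpha(t)\to\alpha^*$. \hfill$\blacksquare$

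\end{document}
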